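# Sparse Bivariate Matrix-valued Linear Regression: Sample Size and a Time–Sample Trade-off under Gaussian Design

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the model $Y_t=A^*X_tB^*+E_t$, $t=1,\dots,T$, with standard Gaussian predictors, Gaussian noise, and at most $s$ nonzero entries in each row of $A^*$ and each column of $B^*$. Let $d$ be the largest dimension, $N$ the smaller dimension of the responses, and $\tau=T\rho^2$, where $\rho\in(0,1]$ measures signal strength and conditioning. If $\tau N\gtrsim s\log(ed/s)$, a seeded spectral estimator reaches relative squared error $O(s\log(ed/s)/(\tau N))$ in time $O(Td^4)+d^{O(K)}$, where $K=1+s^2\tau^{-1}\log(e+d/(\tau N))$. In particular, for fixed $s$ and $\rho$ and comparable dimensions, one observation suffices in polynomial time.

For square predictors and responses with $d\ge 2Ns$, $N\ge8$, $s\ge2$ and $\rho^2\le1/5$, the sample size and the rate are minimax optimal up to constants. In the same setting, if $\tau\ll d/N$, polynomials of degree $\ll s^2/\tau$ cannot detect any dependence between predictors and responses. This matches the exponent up to a logarithm.

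## 1 Introduction

When predictors and responses are both matrices, it is natural to let one coefficient matrix act on the rows and another on the columns. The bivariate matrix-valued linear regression (BMLR) model does this:

$$Y_t=A^*X_tB^*+E_t,\qquad t\in[T],\tag{1}$$

with $X_t\in\mathbb R^{m\times q}$, $Y_t\in\mathbb R^{n\times p}$, and unknown $A^*\in\mathbb R^{n\times m}$, $B^*\in\mathbb R^{q\times p}$. The factors are defined only up to $(A^*,B^*)\mapsto(\lambda A^*,B^*/\lambda)$.

Bettache [5] constructs explicit estimators for (1) and shows that sparsity and larger responses can both improve accuracy. The second effect is called a blessing of dimensionality. These estimators begin with the unstructured least squares fit, so they need $T\ge mq$ however sparse the factors are.

We ask how far the two effects reduce the number of observations that is needed, and what the reduction costs in computing time.

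### 1.1 Context

**Assumption 1.1.** The matrices $X_1,\dots,X_T,E_1,\dots,E_T$ are independent. Each $X_t$ has i.i.d. $\mathcal N(0,1)$ entries. Each $E_t$ is centered Gaussian with $\operatorname{Cov}(\operatorname{vec}E_t)\preceq\sigma^2I$.

Put $N=\min(n,p)$ and $d=\max(n,m,p,q)$, and suppose $d\ge2$.

**Assumption 1.2.** The matrices $A^*$ and $B^*$ are nonzero. Every row of $A^*$ and every column of $B^*$ has at most $s$ nonzero entries, where $s\in[d]$.

The supports and signs are arbitrary. Define

$$\Lambda=\|A^*\|_F\|B^*\|_F,\qquad \nu^2=\|A^*\|_{\rm op}^2\|B^*\|_{\rm op}^2+\sigma^2,\qquad \rho^2=\frac{\Lambda^2}{np\,\nu^2},\qquad \tau=T\rho^2 .$$

Then $\rho\le1$, and $\tau$ acts as an effective sample size. If $A^*$ has orthonormal rows and $B^*$ has orthonormal columns, then $\rho^2=1/(1+\sigma^2)$. We use the relative loss

$$\mathcal L(\hat A,\hat B)=\Lambda^{-2}\,\|\hat B^\top\otimes\hat A-B^{*\top}\otimes A^*\|_F^2 .$$

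The letters $C,c$ denote positive absolute constants that may change from line to line.

The table summarizes the results. Its negative statements assume $n=p=N\ge8$, $m=q=d\ge2Ns$, $s\ge2$ and $\rho^2\le1/5$.

| Effective sample size | Result |
|---|---|
| $\tau\le c\,s\log(ed/s)/N$ | No estimator has uniformly small loss. |
| $\tau\ge C s\log(ed/s)/N$ | Loss $Cs\log(ed/s)/(\tau N)$ is attained with running-time exponent $O(1+s^2\tau^{-1}\log d)$. |
| $\tau\le c\,d/N$ | Tests of degree at most $cs^2/\tau$ fail. |
| $\tau\ge C\min\{d/N,\ s^2\log(e+d/(Ns^2))\}$ | The same loss is attained in polynomial time. |

Statistically, large responses divide the required sample size by $N$. For low-degree methods, the requirement stays of order $s^2$, up to logarithms, until $N$ reaches $d/s^2$.

### 1.2 Related works

**Matrix-valued regression.** The model goes back to [16, 12]. The estimators of [5, 8] need $T\ge mq$. The case $T=1$ is studied in [6] as a prediction problem. Penalized estimators for sparse matrix autoregression appear in [26, 27]. The oracle rates of [27, Lemma 4.1] require $T$ to grow with the dimension, together with a condition involving the product of the complexities of the two factors. For $n=p=1$, (1) is sparse rank-one matrix sensing [19].

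**Matrix matching.** For $T=1$ and permutation matrices, (1) is a nonsymmetric version of Gaussian graph matching. In the symmetric model, the information threshold is $\rho^2\asymp\log d/d$ [24]. Ding and Li [11] give a polynomial-time algorithm there for every fixed $\rho>0$. It enumerates seeds, and its exponent is a large power of $1/\rho$. For correlated random graphs, [3] gives quasi-polynomial algorithms and [10] proves that tests of degree $O(1/\rho)$ fail.

**Time–sample trade-offs.** Guessing part of a hidden structure before a spectral step is an idea of [1]. Trade-offs of the form obtained here are known for sparse PCA [13, 17]. Our spectral step is related to [14], and our last step is one truncated power iteration [25]. We use the low-degree framework surveyed in [18].

**Sums of Kronecker products.** The unrestricted operator norm of a Gaussian Kronecker sum is controlled in [15]; see also [20]. We need the norm over all row-sparse matrices. The proof combines a matrix form of Chevet's comparison [9] with the block decomposition used in compressed sensing [7].

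### 1.3 Summary of Contributions

**A uniform deviation bound.** Theorem 3.1 controls the empirical cross-covariance over all sparse pairs under Gaussian design, for every $T\ge1$.

**Estimation.** Theorem 3.2 gives the rate and the running time. Theorem 3.3 adds entrywise bounds, and exact support recovery when the nonzero entries are large enough.

**One observation.** For fixed $s$ and $\rho$ and comparable dimensions, Corollary 3.4 estimates both factors from a single pair $(X,Y)$ in polynomial time. Thus the phenomenon found in [11] extends from permutations to sparse linear maps. For nonsymmetric matching, Corollary 3.5 gives the exponent $O(\rho^{-2}\log(e/\rho))$ down to $\rho^2\asymp\log d/d$.

**Lower bounds.** Under the restrictions stated above the table, Theorem 3.6 shows that the rate is minimax, and Theorem 3.7 gives the degree lower bound.

## 2 Analysis at the population level

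Let $\widehat{\mathbb C}$ be the $nm\times qp$ matrix with entries

$$[\widehat{\mathbb C}]_{(i,k),(l,j)}=\frac1T\sum_{t=1}^T[Y_t]_{ij}[X_t]_{kl}.$$

Under the orthogonal design of [5], this is a rearrangement of the statistic used there. It is defined for every $T$.

We identify matrices with vectors, so $\widehat{\mathbb C}V\in\mathbb R^{n\times m}$ for $V\in\mathbb R^{q\times p}$. We write

$$\widehat{\mathbb C}(U,V)=\langle U,\widehat{\mathbb C}V\rangle=\frac1T\sum_t\langle Y_t,UX_tV\rangle .$$

Put $U^*=A^*/\|A^*\|_F$, $V^*=B^*/\|B^*\|_F$ and $\mathbb C=\mathbb E\,\widehat{\mathbb C}$.

**Proposition 2.1.** *Under Assumptions 1.1 and 1.2, $\mathbb C(U,V)=\Lambda\langle U^*,U\rangle\langle V^*,V\rangle$. Moreover $\|U^*\|_{\rm op}^2\le1/(n\rho^2)$ and $\|V^*\|_{\rm op}^2\le1/(p\rho^2)$.*

Thus $\mathbb CV_0$ reveals $U^*$ whenever $V_0$ is correlated with $V^*$. Such a $V_0$ can be found in a short list.

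For an integer $K\ge1$, a *$K$-seed* is a matrix $Q/\|Q\|_F$, where $Q\ne0$ has integer entries whose absolute values sum to at most $2K$. There are at most $(2d^2+1)^{2K}$ seeds of each of the sizes $n\times m$ and $q\times p$.

**Lemma 2.2.** *Under Assumption 1.2, there are $K$-seeds $U_0,V_0$ with*

$$\langle U^*,U_0\rangle\ge\tfrac12\sqrt{\min(1,K/(ns))},\qquad \langle V^*,V_0\rangle\ge\tfrac12\sqrt{\min(1,K/(ps))}.$$

## 3 Analysis at the sample level

### 3.1 Definition of the estimators

Let $H_s$ keep the $s$ entries of largest modulus in each row of an $n\times m$ argument, and in each column of a $q\times p$ argument. Let $\bar H_s$ be $H_s$ followed by normalization in Frobenius norm, with $0/0=0$. Ties are broken by a fixed rule.

The procedure has two inputs, the sparsity $s$ and a budget $K$.

1. **Screening.** For each $\Delta\in[d]$ and each pair $(U_0,V_0)$ of $K$-seeds, let $W$ contain the positions of the $\min(\Delta,m)$ largest moduli in each row of $\widehat{\mathbb C}V_0$. Let $W'$ contain those of the $\min(\Delta,q)$ largest moduli in each column of $\widehat{\mathbb C}^\top U_0$.
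2. **Spectral step.** Let $(U_1,V_1)$ be a leading pair of unit singular vectors of the $W\times W'$ submatrix of $\widehat{\mathbb C}$. Record the candidate $(\bar H_sU_1,\bar H_sV_1)$.
3. **Selection.** Let $(\check U,\check V)$ maximize $\widehat{\mathbb C}(U,V)$ among all candidates.
4. **Refinement.** Put $\hat U=\bar H_s(\widehat{\mathbb C}\check V)$, $\hat V=\bar H_s(\widehat{\mathbb C}^\top\check U)$ and $\hat\Lambda=\widehat{\mathbb C}(\hat U,\hat V)$. Return $\hat A=\hat U$ and $\hat B=\hat\Lambda\hat V$.

Counting a singular value decomposition as polynomial time, the cost is $O(Td^4)+d^{O(K)}$.

Screening need not come close to the supports. With one observation, it keeps a constant fraction of all positions. Its purpose is to lower the norm of the noise below that of the signal, so that the spectral step succeeds.

### 3.2 Theoretical analysis

Let $\mathcal U_\Delta$ be the set of $n\times m$ matrices with $\|U\|_F\le1$ and at most $\Delta$ nonzero entries per row. Define $\mathcal V_\Delta\subset\mathbb R^{q\times p}$ in the same way with columns. Put

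$$\mathbb D=\widehat{\mathbb C}-\mathbb C,\qquad \delta_\Delta=\sup_{U\in\mathcal U_\Delta,\,V\in\mathcal V_\Delta}|\mathbb D(U,V)|,\qquad r_\Delta=\Delta\log(ed/\Delta),$$

with $r_\Delta=d$ when $\Delta>d$.

**Theorem 3.1.** *Under Assumption 1.1, for any $A^*,B^*$, any integer $\Delta\ge1$ and any $h\ge1$, with probability at least $1-e^{-4h}$,*

$$\delta_\Delta\le C\nu\sqrt{\frac{(n+p+h)(r_\Delta+h)}{T}} .$$

Bernstein's inequality and a union bound would add a term $\nu(n+p)r_\Delta/T$. For $T=1$, that term exceeds the signal $\Lambda$. Because Theorem 3.1 is uniform over supports, all four steps can use the same data.

Set

$$\varepsilon^2=\frac{s\log(ed/s)}{\tau N},\qquad h_0=\min\{N,\log(ed/s)\}.$$

**Theorem 3.2.** *There is an absolute constant $C_1$ with the following property. Let Assumptions 1.1 and 1.2 hold, and suppose that*

$$\tau N\ge C_1\,s\log(ed/s).\tag{2}$$

*Suppose also that*

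$$K\ge C_1\frac{s^2}{\tau}\log\Big(e+\frac d{\tau N}\Big)\qquad\text{or}\qquad \tau N\ge C_1d.\tag{3}$$

*Then, with probability at least $1-e^{-h_0}$, there is a sign $\varsigma\in\{\pm1\}$ such that*

$$\|\varsigma\hat U-U^*\|_F^2+\|\varsigma\hat V-V^*\|_F^2+\mathcal L(\hat A,\hat B)\le C\varepsilon^2 .$$

Conditions (2) and (3) hold with $K=1$ in the last row of the table. To check (2), use $r_s\le d$ and $\log(ed/s)\le2Ns\log(e+d/(Ns^2))$.

Write $\|\cdot\|_\infty$ for the largest modulus of an entry.

**Theorem 3.3.** *Under the assumptions of Theorem 3.2, with probability at least $1-e^{-h_0}-1/d$, both of the following hold.*

1. *With $\kappa=C\big(\sqrt{\log d/(\tau np)}+\varepsilon^2\big)$,*
$$\|\varsigma\Lambda^{-1}\widehat{\mathbb C}\hat V-U^*\|_\infty\le\kappa,\qquad \|\varsigma\Lambda^{-1}\widehat{\mathbb C}^\top\hat U-V^*\|_\infty\le\kappa .$$
2. *Suppose $\lambda\ge2\kappa$ and all nonzero entries of $U^*$ and $V^*$ have modulus at least $2\lambda$. Then hard thresholding $\widehat{\mathbb C}\hat V$ and $\widehat{\mathbb C}^\top\hat U$ at level $\lambda\hat\Lambda$ gives exactly the supports of $A^*$ and $B^*$.*

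**Corollary 3.4.** *Let $T=1$ and let Assumptions 1.1 and 1.2 hold. Let $d\to\infty$ with $s$ fixed and with $\rho$ and $N/d$ bounded away from zero. For a sufficiently large constant $K$, the procedure runs in polynomial time and $\mathcal L(\hat A,\hat B)=O(\log d/d)$ with probability $1-O(1/d)$. If the nonzero entries of $U^*$ and $V^*$ have modulus at least $2(\log d)^2/d$, both supports are recovered with probability $1-O(1/d)$.*

In this regime, the nonzero entries of $U^*$ and $V^*$ have root mean square of order $d^{-1/2}$.

**Corollary 3.5.** *Let Assumption 1.1 hold with $T=1$, and let $A^*,B^*$ be $d\times d$ signed permutation matrices. If $\rho^2\ge C\log d/d$, then all but a fraction $C\log d/(\rho^2d)$ of each permutation can be recovered in time $d^{O(\rho^{-2}\log(e/\rho))}$, with probability $1-O(1/d)$. If $\rho^2\ge C\log d/\sqrt d$, both permutations can be recovered exactly, with the same time and probability bounds.*

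### 3.3 Lower bounds

In this section, $n=p=N$ and $m=q=d\ge2Ns$, and the noise entries are i.i.d. $\mathcal N(0,\sigma^2)$. Let $\mathcal A$ be the set of $N\times d$ matrices with orthonormal $s$-sparse rows. If $A^*,B^{*\top}\in\mathcal A$, then $\Lambda=N$ and $\rho^2=1/(1+\sigma^2)$.

**Theorem 3.6.** *If $N\ge8$, $s\ge2$ and $\rho^2\le1/2$, then*

$$\inf_{\hat A,\hat B}\ \sup_{A^*,\,B^{*\top}\in\mathcal A}\ \mathbb P\big[\mathcal L(\hat A,\hat B)\ge c\min(1,\varepsilon^2)\big]\ge\tfrac12 .$$

For the computational bound, let $\mu=\lfloor d/s\rfloor$. Let $P_1,\dots,P_s$ be the first $N$ rows of independent uniform $\mu\times\mu$ signed permutation matrices, and put

$$A^*=s^{-1/2}[P_1,\dots,P_s,0]\in\mathcal A .\tag{4}$$

Let $B^{*\top}$ be an independent copy, and let $\mathbb P$ be the resulting law of the data. Let $\mathbb Q$ be the law under which $(X_t)$ and $(Y_t)$ are independent and have the same marginals as under $\mathbb P$.

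**Theorem 3.7.** *Suppose $\rho^2\le1/5$ and*

$$\chi:=\tau\Big(\frac Nd+\frac D{s^2}\Big)\le c .$$

*Then every polynomial $f$ of degree at most $D$ in the data satisfies*

$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|^2\le C\chi\operatorname{Var}_{\mathbb Q}f .$$

**Remark 3.8.** Under (2) and (3), our procedure solves this testing problem with error probabilities at most $e^{-h_0}$. Under $\mathbb P$, the proof of Theorem 3.2 gives $\hat\Lambda\ge0.8N$. Under $\mathbb Q$, Theorem 3.1 with zero factors and noise variance $\rho^{-2}$ gives $\hat\Lambda\le0.01N$.

### Conclusion

Under Gaussian design, sparse BMLR can be estimated as soon as $\tau N\gtrsim s\log(ed/s)$. In the setting of Section 3.3, this is necessary. When $\tau\ll d/N$, the ratio $s^2/\tau$ governs both our running-time exponent and the degree lower bound. Closing the logarithmic gap between the two remains open.

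## Appendix A. On the Scope of the Assumptions

**Design and noise.** The Gaussian design replaces the orthogonal design of [5]; neither assumption contains the other. The upper bounds allow unknown correlations and unequal variances within each $E_t$.

**Low noise.** The bound of Theorem 3.2 does not tend to zero with $\sigma$. We make no optimality claim when $\sigma\ll\|A^*\|_{\rm op}\|B^*\|_{\rm op}$.

**Normalization.** If $A^*$ is row-stochastic, as in [5], the scale can be fixed by dividing $\hat A$ by its mean row sum. The entries of $U^*$ then sum to at least $\sqrt n$, and those of $\varsigma\hat U-U^*$ sum to at most $C\varepsilon\sqrt{ns}$ in modulus. The mean row sum is therefore estimated with relative error at most $C\varepsilon\sqrt s$.

**Computation.** Theorem 3.7 concerns polynomial tests. It is evidence of hardness, and not a lower bound against all algorithms. The constants in the running-time exponent have not been optimized.

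## Appendix B. Proofs

Facts (F1)–(F5) are stated in Appendix C. We often use that $r_\Delta$ is nondecreasing and that

$$r_{2\Delta}\le2r_\Delta,\qquad r_\Delta\ge\max\{\min(\Delta,d),\log(ed)\},\qquad \binom{m}{\min(\Delta,m)}\le e^{r_\Delta}\quad(m\le d).$$

### B.1 Proofs of Section 2

*Proof of Proposition 2.1.* The first claim follows from $\mathbb E\,[Y_t]_{ij}[X_t]_{kl}=A^*_{ik}B^*_{lj}$. Since $\nu\ge\|A^*\|_{\rm op}\|B^*\|_{\rm op}$,

$$\rho^{-2}\ge (n\|U^*\|_{\rm op}^2)(p\|V^*\|_{\rm op}^2).$$

Both factors are at least one, which gives the second claim. ∎

*Proof of Lemma 2.2.* Let $P$ keep the $K$ largest entries of $V^*$ in modulus. As $V^*$ has at most $ps$ nonzero entries, $\|P\|_F^2\ge\min(1,K/(ps))$.

Round the entries of $2\sqrt K\,P/\|P\|_F$ toward zero to obtain $Q$. Then $\|Q\|_F\le2\sqrt K$ and $\sum|Q_{lj}|\le2K$. Also

$$\langle V^*,Q\rangle\ge2\sqrt K\|P\|_F-\sum|P_{lj}|\ge\sqrt K\|P\|_F .$$

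Take $V_0=Q/\|Q\|_F$. The construction of $U_0$ is the same. ∎

### B.2 Proof of Theorem 3.1

Let $G_1,G_2,\dots$ be independent $n\times p$ standard Gaussian matrices, independent of the data. The first lemma is a standard decoupling and concentration argument; compare [23].

**Lemma B.1.** *For a bounded set $\mathcal P$ of pairs $(U,V)$, put*

$$w=\mathbb E\sup_{\mathcal P}\Big|\sum_t\langle G_t,UX_tV\rangle\Big|,\qquad \alpha=\sup_{\mathcal P}\|U\|_{\rm op}\|V\|_{\rm op},$$

$$\ell_1=\mathbb E\sup_{\mathcal P}\Big(\sum_t\|UX_tV\|_F^2\Big)^{1/2},\qquad \ell_2=\mathbb E\sup_{\mathcal P}\Big(\sum_t\|U^\top G_tV^\top\|_F^2\Big)^{1/2}.$$

*For $h\ge1$, with probability at least $1-e^{-4h}$,*

$$\sup_{\mathcal P}|\mathbb D(U,V)|\le\frac{C\nu}T\big(w+\sqrt h(\ell_1+\ell_2)+h\alpha\big).$$

*Proof.* Write $\beta(Y,X)=\sum_t\langle Y_t,UX_tV\rangle$, and let $(Y',X')$ be an independent copy of the data. Then $T\,\mathbb D(U,V)$ is the conditional mean of $\beta(Y,X)-\beta(Y',X')$ given the data. Rotating the two Gaussian copies by $\pi/4$ shows that this process has the law of $\beta(Y,X')+\beta(Y',X)$.

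The covariance of $Y$ is at most $\nu^2I$, so $\nu G$ has the law of $Y$ plus an independent centered vector. Two applications of Jensen's inequality give

$$T\,\Big\|\sup_{\mathcal P}|\mathbb D|\Big\|_{L^h}\le2\nu\|Z\|_{L^h},\qquad Z=\sup_{\mathcal P}|\beta(G,X)| .$$

Given $X$, the variable $Z$ is Lipschitz in $G$. Its Lipschitz constant is an $\alpha$-Lipschitz function of $X$ with mean $\ell_1$. By (F1),

$$\|Z-\mathbb E_GZ\|_{L^h}\le C\sqrt h(\ell_1+\sqrt h\,\alpha).$$

The function $\mathbb E_GZ$ is $\ell_2$-Lipschitz in $X$ and has mean $w$, so its $L^h$ norm is at most $w+C\sqrt h\,\ell_2$. Markov's inequality concludes. ∎

The main work is to bound $w$. We begin with a matrix form of Chevet's inequality.

**Lemma B.2.** *Let $\mathcal F$ be a bounded set of matrices $F=[F_1,F_2]$, where $F_i\in\mathbb R^{R\times a_i}$. Let $\mathbf X\in\mathbb R^{a_1\times a_2}$ and $g\in\mathbb R^{R\times(a_1+a_2)}$ be standard Gaussian. For every $\lambda\in\mathbb R$,*

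$$\mathbb E\sup_{\mathcal F}\big[\operatorname{Tr}(F_1\mathbf XF_2^\top)-\lambda\|F\|_F\big]\le\mathbb E\sup_{\mathcal F}\|F\|_F\big(\|Fg^\top\|_F-\lambda\big).$$

*Proof.* Put $\Phi(F)=(FF^\top)^{1/2}F$. Then $(\Phi(F)^\top\Phi(F))^{1/2}=F^\top F$. The off-diagonal blocks of $F^\top F$ are $F_1^\top F_2$ and its transpose. Hence (F4) gives

$$2\|F_1^\top F_2-F_1'^\top F_2'\|_F^2\le\|F^\top F-F'^\top F'\|_F^2\le2\|\Phi(F)-\Phi(F')\|_F^2 .$$

So the increments of $\operatorname{Tr}(F_1\mathbf XF_2^\top)=\langle\mathbf X,F_1^\top F_2\rangle$ are dominated by those of $\langle g,\Phi(F)\rangle$. Apply (F3) with the common mean $-\lambda\|F\|_F$, and use

$$\langle g,\Phi(F)\rangle=\langle(FF^\top)^{1/2},Fg^\top\rangle\le\|F\|_F\|Fg^\top\|_F .\qquad∎$$

For the rest of this section, put $r=r_\Delta$ and $b=\lceil\sqrt T\rceil$. Let $\mathbf X$ be a $bm\times bq$ standard Gaussian matrix, and set

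$$M(U,V)=(I_b\otimes U)\,\mathbf X\,(I_b\otimes V),\qquad R_0=\lceil r/b\rceil .$$

The Frobenius norm of $M(U,V)$ can be large when $U,V$ are adapted to $\mathbf X$. The next lemma shows that the excess lies in a part of small nuclear norm $\|\cdot\|_*$.

**Lemma B.3.** *There is a function $\Theta$ of $\mathbf X$ with $\mathbb E\Theta\le30b$ such that the following holds for all $U\in\mathcal U_\Delta$ and $V\in\mathcal V_\Delta$. If $M_0$ consists of the $R_0$ leading terms of the singular value decomposition of $M=M(U,V)$, then*

$$\|M_0\|_*\le\sqrt{R_0}\,\Theta,\qquad\|M-M_0\|_F\le\Theta .$$

*Proof.* **Step 1: one scale.** For $a\ge0$, put $R_a=2^aR_0$. Let $\mathcal F_a$ consist of the matrices

$$F=\big[O^\top(I_b\otimes U),\ O'^\top(I_b\otimes V^\top)\big],$$

where $U\in\mathcal U_\Delta$, $V\in\mathcal V_\Delta$, and $O,O'$ have $R_a$ columns and operator norm at most one. Then $\|F\|_F^2\le2b$ and $\operatorname{Tr}(F_1\mathbf XF_2^\top)=\operatorname{Tr}(O^\top MO')$.

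Split $g=[g_1,g_2]$. Rearrange the blocks of $g_1^\top$ into an $m\times bR_a$ standard Gaussian matrix $H$. Treating the rows of $U$ separately,

$$\|(I_b\otimes U)g_1^\top\|_F=\|UH\|_F\le\Gamma_1:=\max\{\|H^\top u\|:\ \|u\|\le1,\ u\text{ is }\Delta\text{-sparse}\}.$$

By (F1), (F2) and $bR_a\ge r$,

$$\mathbb E\Gamma_1\le\sqrt{bR_a}+\sqrt r+\sqrt{2r}\le4\sqrt{bR_a}.$$

Define $\Gamma_2$ from $g_2$ in the same way. Then $\|Fg^\top\|_F\le\Gamma_1+\Gamma_2$ on $\mathcal F_a$. This sum has mean at most $8\sqrt{bR_a}$ and variance at most $2$. By Lemma B.2, the nonnegative variable

$$\gamma_a=\sup_{\mathcal F_a}\big[\operatorname{Tr}(F_1\mathbf XF_2^\top)-8\sqrt{bR_a}\,\|F\|_F\big]$$

satisfies $\mathbb E\gamma_a\le\sqrt{2b}\cdot\sqrt2=2\sqrt b$.

**Step 2: summing the scales.** Put

$$\Theta=16b+2\sum_{a\ge0}2^{-a/2}\gamma_a .$$

Then $\mathbb E\Theta\le30b$.

Fix $U,V$. Order the singular values of $M$ decreasingly and pad them with zeros. Divide them into consecutive groups of sizes $R_0,R_1,\dots$, and write $M=\sum_aM_a$ accordingly. Let $O_a,O_a'$ hold the singular vectors of group $a$, with zero columns for the padding. Let $\phi_a$ be the Frobenius norm of the corresponding element of $\mathcal F_a$.

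Orthogonality of the singular vectors and the definition of $\gamma_a$ give

$$\sum_a\phi_a^2\le2b,\qquad\|M_a\|_*\le8\sqrt{bR_a}\,\phi_a+\gamma_a .$$

The case $a=0$ proves the first claim.

Every singular value of $M_{a+1}$ is at most $\|M_a\|_*/R_a$, and there are at most $2R_a$ of them. Thus

$$\|M_{a+1}\|_F\le8\sqrt{2b}\,\phi_a+\sqrt2\,2^{-a/2}\gamma_a .$$

The matrices $M_a$ are orthogonal. Taking the $\ell_2$ norm over $a$ gives $\|M-M_0\|_F\le\Theta$. ∎

*Proof of Theorem 3.1.* Apply Lemma B.1 to $\mathcal P=\mathcal U_\Delta\times\mathcal V_\Delta$, for which $\alpha=1$.

**Step 1: the term $w$.** By Jensen's inequality, $w$ does not decrease when $T$ is raised to $b^2$. Arrange the $b^2$ matrices $X_t$ and $G_t$ into $b\times b$ block matrices $\mathbf X$ and $\mathbf G$. The sum defining $w$ becomes $\langle\mathbf G,M(U,V)\rangle$.

The set $\mathcal U_\Delta$ is a union of at most $e^{nr}$ Euclidean unit balls of dimension at most $nr$. The same holds for $\mathcal V_\Delta$ with $p$ in place of $n$. Take a $1/4$-net of each ball, and let $\mathcal N$ be the resulting set of pairs. Then $\log(2|\mathcal N|)\le C(n+p)r$. By bilinearity, the supremum over $\mathcal P$ is at most twice the maximum over $\mathcal N$.

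Condition on $\mathbf X$. If $r\le b$, then $R_0=1$ and $\|M\|_F\le2\Theta$. By (F1), the expected maximum is at most $C\Theta\sqrt{(n+p)r}$.

If $r>b$, then $R_0\le2r/b$, and we use

$$|\langle\mathbf G,M\rangle|\le\|\mathbf G\|_{\rm op}\sqrt{R_0}\,\Theta+|\langle\mathbf G,M-M_0\rangle| .$$

Since $\mathbb E\|\mathbf G\|_{\rm op}\le\sqrt{2b(n+p)}$ and $\|M-M_0\|_F\le\Theta$, the same bound follows. Averaging over $\mathbf X$ gives

$$w\le C\sqrt{T(n+p)r}.$$

**Step 2: the terms $\ell_1,\ell_2$.** Expanding over the rows of $U$ and the columns of $V$,

$$\sum_t\|UX_tV\|_F^2\le\max_{u,v}\sum_t(u^\top X_tv)^2,$$

where $u,v$ range over $\Delta$-sparse unit vectors. There are at most $e^{2r}$ pairs of maximal supports. By (F1) and (F2), $\ell_1\le C\sqrt{T+r}$.

Expanding over the columns of $U$ and the rows of $V$,

$$\sum_t\|U^\top G_tV^\top\|_F^2\le\max_{\|x\|=\|y\|=1}\sum_t(x^\top G_ty)^2 .$$

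Hence $\ell_2\le C\sqrt{T+n+p}$ by (F2).

Each of $w$, $\sqrt h\,\ell_1$, $\sqrt h\,\ell_2$ and $h$ is therefore at most $C\sqrt{T(n+p+h)(r+h)}$. ∎

### B.3 Proofs of Theorems 3.2 and 3.3 and their corollaries

For a set $W$ of positions, $U_W$ denotes $U$ with all other entries set to zero.

**Lemma B.4.** *Suppose $\tau N\ge r_s$ and $2s\le\Delta\le d$. Let $V_0$ be deterministic, with $\|V_0\|_F=1$ and $\langle V^*,V_0\rangle>0$. Let $W$ be the set obtained by screening $\widehat{\mathbb C}V_0$. With probability at least $1-3e^{-4h_0}$,*

$$\|U^*_{W^c}\|_F^2\le\frac{C}{\langle V^*,V_0\rangle}\sqrt{\frac{s\log(ed/\Delta)}{\tau p}} .$$

*Proof.* We may assume $\Delta<m$. Write

$$Z=\widehat{\mathbb C}V_0=\theta U^*+\xi,\qquad\theta=\Lambda\langle V^*,V_0\rangle,\qquad\xi=\mathbb DV_0 .$$

Let $\zeta_i$ be the $\Delta$-th largest modulus in row $i$ of $Z$. If $(i,k)\notin W$, then $\theta|U^*_{ik}|\le\zeta_i+|\xi_{ik}|$. Multiply by $|U^*_{ik}|$, sum, and apply Cauchy–Schwarz:

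$$\theta\|U^*_{W^c}\|_F^2\le\Big(s\sum_i\zeta_i^2\Big)^{1/2}+\sum_{i,k}|U^*_{ik}||\xi_{ik}| .\tag{5}$$

**Step 1: entries outside the support.** Let $S_i$ be the support of row $i$ of $A^*$. We have

$$Z_{ik}=\frac1T\sum_te_k^\top X_tV_0Y_t^\top e_i .$$

The rows $k\notin S_i$ of the predictors are independent of row $i$ of the responses. For each fixed $i$, we can therefore write $Z_{ik}=\omega_ig_{ik}$ for $k\notin S_i$, with i.i.d. standard Gaussian $g_{ik}$ and

$$\omega_i^2=T^{-2}\sum_t\|V_0Y_t^\top e_i\|^2 .$$

Apply (F1) and a union bound over $i$ and over index sets. Since $\log n$ and $h_0$ are at most $r_\Delta$, with probability at least $1-e^{-4h_0}$ every sum of at most $\Delta$ of the $g_{ik}^2$ in one row is at most $Cr_\Delta$. At least $\Delta/2$ of the positions kept in row $i$ lie outside $S_i$. On this event,

$$\zeta_i^2\le C\omega_i^2\log(ed/\Delta).$$

The Gaussian vector $(Y_tV_0^\top)_t$ has covariance at most $\nu^2I$ and mean squared norm at most $\nu^2nT$. Since $h_0\le n$, (F1) gives $\sum_i\omega_i^2\le C\nu^2n/T$ with probability at least $1-e^{-4h_0}$. The first term of (5) is then at most $C\nu\sqrt{ns\log(ed/\Delta)/T}$.

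**Step 2: entries in the support.** The second term of (5) equals $\max_U\mathbb D(U,V_0)$, where $U$ ranges over the at most $2^{ns}$ matrices with $|U_{ik}|=|U^*_{ik}|$. We apply Lemma B.1 to these pairs.

For such $U$,

$$\|Ux\|^2\le s\sum_{i,k}U_{ik}^2x_k^2\le s\|U^*\|_{\rm op}^2\|x\|^2 .$$

Proposition 2.1 gives $\alpha^2\le s/(n\rho^2)$. Hence $h_0\alpha^2\le Tr_s/(n\tau)\le T$.

Next, $w\le\sqrt T\sum|U^*_{ik}|\le\sqrt{nsT}$. By (F1), both $\ell_1$ and $\ell_2$ are at most $\sqrt T+\alpha\sqrt{2ns}$. As $h_0\le n$ and $h_0\alpha^2\le T$, Lemma B.1 bounds the second term by $C\nu\sqrt{ns/T}$, with probability at least $1-e^{-4h_0}$.

Substitute both bounds in (5), and use $\Lambda=\rho\nu\sqrt{np}$. ∎

*Proof of Theorem 3.2.* Put $\eta=1/100$. We have $h_0\le\min(N,r_s)$ and $(n+p)/(np)\le2/N$. By Theorem 3.1, there is an absolute $C_0$ such that, for each $\Delta\ge s$,

$$\delta_\Delta\le C_0\Lambda\sqrt{r_\Delta/(\tau N)}\tag{6}$$

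with probability at least $1-e^{-4h_0}$.

**Step 1: choice of $\Delta$.** Let $c_0=(\eta/C_0)^2$, and let $\Delta$ be the largest element of $[d]$ with $r_\Delta\le c_0\tau N$. If $C_1\ge2/c_0$, then (2) gives $\Delta\ge\min(2s,d)$. We work on the event where (6) holds at $\Delta$ and at $2s$. There,

$$\delta_{2s}\le\delta_\Delta\le\eta\Lambda,\qquad\delta_{2s}\le C\varepsilon\Lambda .$$

**Step 2: screening.** Take the seeds of Lemma 2.2. We claim that

$$\|U^*_{W^c}\|_F^2\le\eta,\qquad\|V^*_{W'^c}\|_F^2\le\eta .\tag{7}$$

This is trivial if $\Delta=d$, which covers the second alternative in (3).

Otherwise, put $L=\log(ed/\Delta)$. Maximality of $\Delta$ gives $2\Delta L\ge r_{\Delta+1}>c_0\tau N$. Therefore

$$e^{L/2}\le e^L/L\le2ed/(c_0\tau N),$$

and $L\le C\log(e+d/(\tau N))$. Also $sL\le r_s$.

Apply Lemma B.4 to the model and to its transpose. Both quantities in (7) are at most

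$$C\max\Big\{\sqrt{\frac{sL}{\tau N}},\ \sqrt{\frac{s^2L}{\tau K}}\Big\}\le\frac C{\sqrt{C_1}} .$$

This proves (7) for large $C_1$. The total failure probability is at most $8e^{-4h_0}\le e^{-h_0}$. The rest of the proof is deterministic.

**Step 3: the spectral step and selection.** By (7), the $W\times W'$ submatrix of $\mathbb C$ has norm at least $(1-\eta)\Lambda$. That of $\mathbb D$ has norm at most $\delta_\Delta$. Hence $\mathbb C(U_1,V_1)\ge(1-3\eta)\Lambda$.

After changing both signs if necessary, $\|U_1-U^*\|_F^2\le6\eta$ and $\|V_1-V^*\|_F^2\le6\eta$. Since $H_sU_1$ is a nearest matrix with $s$-sparse rows to $U_1$, we get $\|H_sU_1-U^*\|_F^2\le24\eta$. This implies $\langle U^*,\bar H_sU_1\rangle\ge\sqrt{1-24\eta}$, and likewise for $V_1$.

The selected pair has at least as large an empirical value as this candidate. Thus

$$\mathbb C(\check U,\check V)\ge(1-24\eta)\Lambda-2\delta_s\ge\Lambda/2 .$$

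There is then a sign $\varsigma$ for which $\varsigma\langle U^*,\check U\rangle$ and $\varsigma\langle V^*,\check V\rangle$ are both at least $1/2$.

**Step 4: refinement.** Write $\widehat{\mathbb C}\check V=\theta U^*+\mathbb D\check V$, where $\varsigma\theta\ge\Lambda/2$. Put $P=H_s(\widehat{\mathbb C}\check V)$. The nearest-point property gives

$$\|P-\theta U^*\|_F^2\le2\,\mathbb D(P-\theta U^*,\check V)\le2\delta_{2s}\|P-\theta U^*\|_F .$$

After normalization, $\|\varsigma\hat U-U^*\|_F\le8\delta_{2s}/\Lambda$. The same holds for $\hat V$.

Finally, $\mathbb C(\hat U,\hat V)\,\hat V^\top\otimes\hat U$ is the multiple of $\hat V^\top\otimes\hat U$ nearest to $B^{*\top}\otimes A^*$. Since $|\hat\Lambda-\mathbb C(\hat U,\hat V)|\le\delta_s$,

$$\|\hat B^\top\otimes\hat A-B^{*\top}\otimes A^*\|_F\le\delta_s+16\delta_{2s}\le17\delta_{2s}.$$

This proves the theorem. It also gives $|\hat\Lambda-\Lambda|\le0.17\Lambda$, since $\hat\Lambda>0$. ∎

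*Proof of Theorem 3.3.* Work on the preceding event, and write

$$\varsigma\widehat{\mathbb C}\hat V-\Lambda U^*=\Lambda\big(\langle V^*,\varsigma\hat V\rangle-1\big)U^*+\mathbb D(\varsigma\hat V-V^*)+\mathbb DV^* .$$

The entries of the first term are at most $\frac\Lambda2\|\varsigma\hat V-V^*\|_F^2\le C\Lambda\varepsilon^2$ in modulus. Those of the second are at most $\delta_{2s}\|\varsigma\hat V-V^*\|_F\le C\Lambda\varepsilon^2$.

For the third term, apply Lemma B.1 to the single pair $(e_ie_k^\top,V^*)$ with $h=\log(2d^3)$. Here $w,\ell_1,\ell_2\le\sqrt T$ and $\alpha\le1/(\rho\sqrt p)$. Thus

$$\frac{|[\mathbb DV^*]_{ik}|}{\Lambda}\le C\sqrt{\frac{\log d}{\tau np}}+\frac{C\log d}{\tau p\sqrt n},$$

and the last term is at most $C\varepsilon^2$. A union bound over the at most $2d^2$ entries of both factors proves the first claim.

For the second claim, entries outside the support have modulus at most $\lambda\Lambda/2$. Entries inside it have modulus at least $3\lambda\Lambda/2$. The threshold $\lambda\hat\Lambda$ lies strictly between these values. ∎

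*Proof of Corollaries 3.4 and 3.5.* In Corollary 3.4, condition (2) holds for large $d$, and (3) holds with a constant $K$. Both $\varepsilon^2$ and $\kappa$ are $O(\log d/d)$. Take $\lambda=(\log d)^2/d$.

In Corollary 3.5, we have $s=1$, $N=d$ and $\tau=\rho^2$. Each row of $\hat U$ with the wrong support contributes at least $1/d$ to $\|\varsigma\hat U-U^*\|_F^2$. This gives the stated fraction. Under the stronger condition, $\kappa<1/(2\sqrt d)$, so the largest modulus in each row of $\widehat{\mathbb C}\hat V$ is in the correct position. The same argument applies to $B^*$. ∎

### B.4 Proofs of Section 3.3

Throughout, $\mu\ge2N$ and $\mu s\ge d/2$.

*Proof of Theorem 3.6.* Let $A_0=[I_N,0]$, and consider the matrices

$$A_1=(s-1)^{-1/2}[0,P_2,\dots,P_s,0],$$

whose first zero block has $\mu$ columns. Each has $x=N(s-1)$ nonzero entries. If $\|A_1-A_1'\|_F^2<N$, more than $x/2$ of these agree in position and sign.

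Fix $A_1'$, and reveal the entries of a random $A_1$ one at a time. Each agreement has conditional probability at most $1/(2(\mu-N+1))\le1/\mu$. Since $\mu\ge16$,

$$\mathbb P\big[\|A_1-A_1'\|_F^2<N\big]\le2^x\mu^{-x/2}\le\mu^{-x/4}.$$

A maximal $\sqrt N$-separated family therefore has a size $J$ satisfying

$$\log J\ge\tfrac x4\log\mu\ge\max(8\log2,\ cNr_s).$$

Put $\theta^2=\min\{1,\log J/(8\tau N^2)\}$. For $A_1$ in this family, take

$$A=\sqrt{1-\theta^2}\,A_0+\theta A_1\in\mathcal A,\qquad B=A_0^\top .$$

The Kronecker products are pairwise at distance at least $\theta N=\theta\Lambda$. Since $\sigma^{-2}\le2\rho^2$, the Kullback–Leibler divergence from the law under $(A,B)$ to that under $(A_0,B)$ is

$$\frac{TN}{2\sigma^2}\|A-A_0\|_F^2\le2\tau N^2\theta^2\le\tfrac14\log J .$$

By (F5), every estimator has loss at least $\theta^2/4$ with probability at least $1/2$ for some member of the family. ∎

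For Theorem 3.7, we need moments of the overlap between two draws from the prior.

**Lemma B.5.** *Let $A,A'$ be independent with law (4), and put $\Omega=AA'^\top$. For integers $u,k\ge1$,*

$$\|\operatorname{Tr}\Omega^u\|_{L^k}\le Cu2^u\beta_k,\qquad\beta_k=\sqrt{kN/d}+k/s .$$

*Proof.* The matrix $\Omega$ is the average of the $N\times N$ corners of $s$ independent uniform $\mu\times\mu$ signed permutation matrices. Reveal their $Ns$ rows one at a time. The partial sum $H$ always satisfies $\|H\|_{\rm op}\le1$.

A step revealing a row with index $i$ adds either zero or $\epsilon s^{-1}e_ie_j^\top$. Each $j\in[N]$ has conditional probability at most $2/\mu$, and $\epsilon$ is an independent uniform sign. Put

$$w_j=\max_{0\le l<u}|[H^l]_{ji}|.$$

Then $w_j\le1$ and $\sum_jw_j^2\le\sum_{l<u}\|H^le_i\|^2\le u$.

Expand $\operatorname{Tr}(H+\epsilon s^{-1}e_ie_j^\top)^u$. A term containing the new matrix $a\ge1$ times equals $(\epsilon/s)^a$ times a product of $a$ entries $[H^l]_{ji}$ with $l<u$. Terms with $a=1$ have mean zero over $\epsilon$. The increment $x$ of $2^{-u}\operatorname{Tr}H^u$ therefore satisfies

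$$|x|\le w_j/s,\qquad|\mathbb E_\epsilon x|\le w_j^2/s^2 .$$

Given the past, both $|\mathbb Ex|$ and $\mathbb Ex^2$ are at most $2u/(\mu s^2)$.

Use $e^y\le1+y+y^2$ for $|y|\le1$ at each of the $Ns$ steps. For $|\lambda|\le s$, this gives

$$\log\mathbb E\exp(\lambda2^{-u}\operatorname{Tr}\Omega^u)\le(|\lambda|+\lambda^2)\,\frac{4uN}d .$$

Take $\lambda=\pm k/(u\beta_k)$. Then $|\lambda|\le s$, and the right side is at most $8k$. The inequality $y^k\le k^ke^y$ for $y\ge0$ now gives

$$\|2^{-u}\operatorname{Tr}\Omega^u\|_{L^k}\le Ck/|\lambda|=Cu\beta_k .\qquad∎$$

*Proof of Theorem 3.7.* Stack the vectorized predictors into $x$, and the vectorized matrices $\rho Y_t$ into $y$. Under $\mathbb P$,

$$y=\rho\Psi x+\sqrt{1-\rho^2}\,g,\qquad\Psi=I_T\otimes B^{*\top}\otimes A^*,$$

where $g$ is standard Gaussian and $\Psi\Psi^\top=I$. Under $\mathbb Q$, the vectors $x$ and $y$ are independent and standard Gaussian.

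Let $(\mathsf h_\alpha)$ be the orthonormal Hermite polynomials. Expand $f$ in the basis $\mathsf h_\alpha(y)\mathsf h_{\alpha'}(x)$. By Cauchy–Schwarz, it suffices to show that

$$\Sigma:=\sum_{0<|\alpha|+|\alpha'|\le D}\big(\mathbb E_{\mathbb P}\,\mathsf h_\alpha(y)\mathsf h_{\alpha'}(x)\big)^2\le C\chi .$$

**Step 1: a trace formula.** The Hermite generating functions satisfy

$$\mathbb E\big[e^{\langle v,y\rangle-\|v\|^2/2}\,e^{\langle v',x\rangle-\|v'\|^2/2}\mid\Psi\big]=e^{\rho\,v^\top\Psi v'} .$$

Compare coefficients. The conditional mean of $\mathsf h_\alpha(y)\mathsf h_{\alpha'}(x)$ vanishes unless $|\alpha|=|\alpha'|=j$. In that case it is $\rho^j$ times the $(\alpha,\alpha')$ entry of the symmetric tensor power $\operatorname{Sym}^j\Psi$, written in orthonormal bases.

With $\Psi'$ an independent copy of $\Psi$, we obtain

$$\Sigma=\sum_{1\le j\le D/2}\rho^{2j}\,\mathbb E\operatorname{Tr}\operatorname{Sym}^j(\Psi\Psi'^\top).$$

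For any square matrix $H$, as formal power series,

$$\sum_{j\ge0}z^j\operatorname{Tr}\operatorname{Sym}^jH=\det(I-zH)^{-1}=\exp\Big(\sum_{u\ge1}\frac{z^u}u\operatorname{Tr}H^u\Big).$$

Moreover, $\operatorname{Tr}(\Psi\Psi'^\top)^u=T\operatorname{Tr}\Omega^u\operatorname{Tr}\tilde\Omega^u$, where $\Omega,\tilde\Omega$ are independent with the law in Lemma B.5. Expanding the exponential gives

$$\Sigma=\sum_{1\le k\le D/2}\frac{T^k}{k!}\sum_{\substack{u_1,\dots,u_k\ge1\\u_1+\dots+u_k\le D/2}}\ \Big(\prod_{a=1}^k\frac{\rho^{2u_a}}{u_a}\Big)\Big(\mathbb E\prod_{a=1}^k\operatorname{Tr}\Omega^{u_a}\Big)^2 .$$

**Step 2: summation.** By Hölder's inequality and Lemma B.5,

$$\Sigma\le\sum_{1\le k\le D/2}\frac1{k!}\Big(CT\beta_k^2\sum_{u\ge1}u(4\rho^2)^u\Big)^k .$$

Since $\rho^2\le1/5$, the inner series is at most $100\rho^2$. Also $\beta_k^2\le2k(N/d+D/s^2)$ and $k^k\le e^kk!$. Hence

$$\Sigma\le\sum_{k\ge1}(C\chi)^k\le2C\chi$$

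when $\chi$ is below a small absolute constant. ∎

## Appendix C. Probability bounds and inequalities

**(F1) Gaussian concentration** [4]. Let $f$ be an $\alpha$-Lipschitz function of a standard Gaussian vector. For $u>0$ and $h\ge1$,

$$\operatorname{Var}f\le\alpha^2,\qquad\mathbb P[f>\mathbb Ef+\alpha\sqrt{2u}]\le e^{-u},\qquad\|f-\mathbb Ef\|_{L^h}\le C\alpha\sqrt h .$$

For $J$ such functions, $\mathbb E\max_jf_j\le\max_j\mathbb Ef_j+\alpha\sqrt{2\log J}$.

**(F2) Nets and Gaussian norms** [21]. The unit ball of $\mathbb R^a$ has an $\epsilon$-net of size at most $(1+2/\epsilon)^a$. A standard Gaussian $a_1\times a_2$ matrix has expected operator norm at most $\sqrt{a_1}+\sqrt{a_2}$. For $T$ independent such matrices,

$$\mathbb E\max_{\|x\|=\|y\|=1}\Big(\sum_t(x^\top G_ty)^2\Big)^{1/2}\le C\sqrt{a_1+a_2+T}.$$

The last bound follows from (F1), applied to $\sum_tz_t\,x^\top G_ty$ on $1/6$-nets of the three unit balls.

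**(F3) Sudakov–Fernique inequality with means** [22]. Let $(Z_F)$ and $(Z'_F)$ be separable centered Gaussian processes with $\mathbb E(Z_F-Z_{F'})^2\le\mathbb E(Z'_F-Z'_{F'})^2$ for all $F,F'$. For every bounded continuous deterministic function $\psi$,

$$\mathbb E\sup_F\,(Z_F+\psi(F))\le\mathbb E\sup_F\,(Z'_F+\psi(F)).$$

**(F4) Araki–Yamagami inequality** [2]. For matrices $P,Q$ of the same size,

$$\|(P^\top P)^{1/2}-(Q^\top Q)^{1/2}\|_F\le\sqrt2\,\|P-Q\|_F .$$

The rectangular case follows from the square case by padding with zeros.

**(F5) Fano's inequality.** Suppose $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le a$ for $j=1,\dots,J$. Any rule for identifying $j$ from a sample of $\mathbb P_j$ has average error probability at least $1-(a+\log2)/\log J$.
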